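# CONVERGENCE RATES FOR SINGLE-LOAD TRUSS DESIGN ON GRID GROUND STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how fast the optimal truss on a fully connected grid of mesh size $h$ in $\mathbb R^d$ approaches the optimum with freely placed nodes. We consider balanced, compactly supported load densities of bounded variation, in a design domain that does not constrain the optimal structure. The error in the optimal volume is $O(h)$ for every grid, and $O(h^{2d/(2d-1)}\log^2(1/h))$ for almost every orientation of the grid. No regularity of the optimal structure is assumed. The exponent, which is $4/3$ in the plane and $6/5$ in space, is sharp: for a suitable smooth load every fine grid has error at least $ch^{2d/(2d-1)}$. For a planar bridge under three point forces we show that the error on the standard grid is exactly of order $h^{4/3}$.

**Key words.** truss topology design, ground structure, Michell truss, error estimates, monotone maps

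**AMS subject classifications.** 74P05, 90C05, 49M25, 47H05

## 1. Introduction.

### 1.1. The model and the question.

In the ground-structure method [10] one fixes a set $X\subset\mathbb R^d$ of nodes, $d\ge2$, admits a bar between any two of them, and optimizes only the bar volumes. Jarre, Kočvara, and Zowe [12] motivate the method by saying that a very large number of nodes imitates moves of the nodes, and they solve a sequence of ever finer grid problems with up to 361328 bars. We ask how good this imitation is.

Let $\Omega$ be the design domain and let

$$X=\Lambda\cap\Omega,\qquad \Lambda=z+hQ\mathbb Z^d,$$

with mesh size $h$, orientation $Q\in SO(d)$, and shift $z$. Support reactions are counted as part of the load. Thus loads are *balanced*: they do no work on rigid motions $x\mapsto x_0+Ax$, $A^T=-A$. A displacement $u$ is *admissible* on $X$ if

$$|(u(x)-u(y))\cdot(x-y)|\le|x-y|^2\qquad\text{for all }x,y\in X. \tag{1.1}$$

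With bar lengths $l_i$ and bar forces $q_i$, the least volume of a truss that carries a nodal load $f_h$ with stresses at most 1 is

$$V_h=\min\Big\{\sum l_i|q_i| : q\text{ equilibrates }f_h\Big\}=\max\{\langle f_h,u\rangle : u\text{ admissible on }X\}. \tag{1.2}$$

For unit volume and unit Young's modulus, the minimal compliance considered in [12] equals $V_h^2/2$; see [1]. Our rates therefore apply to the compliance as well. For $\Omega=\mathbb R^d$ we define $V_h$ by the right-hand side of (1.2). By Lemma 2.1 below and a diagonal argument, this is the limit of the values for growing cubes.

Setting the nodes free leads to Michell's problem [13, 6],

$$V=\min\{\operatorname{tr}\sigma^+(\mathbb R^d)+\operatorname{tr}\sigma^-(\mathbb R^d) : -\operatorname{div}(\sigma^+-\sigma^-)=f\}. \tag{1.3}$$

Here the tension $\sigma^+$ and the compression $\sigma^-$ are finite measures with positive semidefinite matrix values. Our general estimate uses two assumptions.

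(A) The load $f$ is a balanced, compactly supported function of bounded variation.

(B) Either $\Omega=\mathbb R^d$, or $\Omega$ is a compact convex set whose interior contains the support of a solution of (1.3).

Such a load is transferred to the nodes in the usual way, by $\langle f_h,u\rangle=\langle f,I_hu\rangle$, where $I_h$ is multilinear interpolation on the cells of the grid. Put

$$\gamma=\frac{2d}{2d-1}.$$

Under (A) and (B) we prove that $|V_h-V|=O(h)$ for every grid. The mean error over all orientations is $O(h^\gamma)$ for $d\ge3$ and $O(h^{4/3}\log^{2/3}(1/h))$ for $d=2$. Conversely, there is a smooth load with $V_h-V\ge ch^\gamma$ for every fine grid. In a bounded domain with $m$ potential bars, $h^\gamma$ is of order $m^{-1/3}$ in the plane and $m^{-1/5}$ in space.

The exponent has a simple heuristic explanation. Replacing a curved member by chords of length $\rho$ costs about $\rho^2$, and so does an error of size $\rho$ in their directions. The grid offers about $(\rho/h)^d$ directions of such chords, whereas $\rho^{1-d}$ are needed. These numbers agree when $\rho^2=h^\gamma$.

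Bouchitté, Gangbo, and Seppecher [6] identified (1.3) as the limit of finite truss problems. Approximations of particular Michell structures by trusses with freely placed joints are studied, for example, in [11]. For grids, computed volumes are commonly extrapolated by a power law with a fitted exponent [8]. We know of no earlier proof of a sharp rate for (1.2).

Closest to our method is the work of Bouchitté, Mattei, Milton, and Seppecher [7]. By extending expansive displacements from a finite set to the whole space, they show that a web under pure tension never needs additional nodes. We extend the two monotone maps $x-u$ and $x+u$ separately and estimate their mismatch. A related splitting into two convex functions is used for grillages in [5]. Averaging over rotated lattices is familiar from the study of integer convex hulls [4].

### 1.2. Notation.

We write $\langle f,u\rangle$ for the work of $f$ on $u$, and $e(u)=\frac12(\nabla u+\nabla u^T)$ for the strain. By $\|e(u)\|_\infty$ we mean the supremum of its spectral norm. Symmetric matrices are ordered by semidefiniteness, and $A:B=\operatorname{tr}AB$. By spectral decomposition, a positive semidefinite measure $\sigma$ is represented by a measure $\mu\ge0$ on $\mathbb R^d\times S^{d-1}$ with

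$$\int F:d\sigma=\int\theta\cdot F(x)\theta\,d\mu(x,\theta).$$

A map $w$ is *monotone* if $(w(x)-w(y))\cdot(x-y)\ge0$. The Fourier transform is taken with kernel $e^{-2\pi i\xi\cdot x}$, so the dual lattice is $\Lambda^*=h^{-1}Q\mathbb Z^d$. Positive constants $c,C$ may change from line to line. They may depend on $d$, $f$, $\Omega$, and the chosen solution of (1.3), but never on the grid.

### 1.3. Outline.

Section 2 shows that the total force exchanged between the tension part and the compression part of an optimal structure is finite. Section 3 estimates the effect of sampling a monotone map on a grid. The error bounds follow in section 4, and section 5 contains two examples with matching exponents.

## 2. The structure of the limit problem.

Throughout this section we assume (A).

### 2.1. Admissible displacements.

LEMMA 2.1. *Let $u$ be admissible on a set containing $y$ and $y+Ra_1,\dots,y+Ra_d$, where the $a_i$ are orthonormal. Then there is a rigid motion $r$ with $|u(x)-r(x)|\le C(R+|x-y|^2/R)$ on this set.*

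*Proof.* By scaling, let $y=0$ and $R=1$. Subtract a rigid motion so that $u(0)=0$ and the matrix $(u(a_i)\cdot a_j)$ is symmetric. Condition (1.1) for the pairs $(0,a_i)$ and $(a_i,a_j)$ bounds all its entries. The claim now follows from

$$u(x)\cdot a_i=u(x)\cdot x-(u(x)-u(a_i))\cdot(x-a_i)-u(a_i)\cdot(x-a_i).\qquad ∎$$

The following duality is essentially known [6]. We include the version that we need.

LEMMA 2.2. *Problem (1.3) has a solution, and $V=\sup\{\langle f,u\rangle: u\in C_c^\infty,\ \|e(u)\|_\infty\le1\}$. For every solution and every $u\in C^1$ with bounded strain,*

$$\langle f,u\rangle=\int e(u):d(\sigma^+-\sigma^-). \tag{2.1}$$

*Proof.* A $C^1$ field with $\|e(u)\|_\infty\le1$ is admissible on $\mathbb R^d$. Since $f$ is balanced, Lemma 2.1 shows that the supremum is finite. The Hahn–Banach and Riesz theorems represent the functional $e(u)\mapsto\langle f,u\rangle$ by a symmetric matrix measure of the same norm. Its positive and negative parts are feasible in (1.3), and optimal by weak duality.

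For (2.1), test the equilibrium equation with $\chi(x/R)(u-r_R)$. Here $\chi$ is a cutoff equal to 1 on the unit ball, and $r_R$ is given by Lemma 2.1 with $y=0$. The term containing $\nabla\chi$ is bounded uniformly in $R$ and supported in $|x|\ge R$. Its integral tends to zero as $R\to\infty$. ∎

LEMMA 2.3. *Let $v$ be continuous, with strain bounded by $L$ in the $\delta$-neighborhood of $\operatorname{supp}f$, where $0<\delta\le\infty$. Then $F(y)=\langle f,v(\cdot+y)\rangle$ satisfies*

$$|F(y)+F(-y)-2F(0)|\le CL|y|^2\qquad\text{for }|y|<\delta.$$

*In particular, if $\delta=\infty$ and $\psi$ is an even probability density, then $|\langle f,v-\psi*v\rangle|\le CL\int|y|^2\psi\,dy$.*

*Proof.* By mollification we may assume that $v$ is smooth. With $e=e(v)$ we have $\partial_j\partial_kv_i=\partial_je_{ik}+\partial_ke_{ij}-\partial_ie_{jk}$. Moving the outer derivatives onto $f$ bounds the Hessian of $F$ by $CL$ times the total variation of $f$. ∎

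### 2.2. The forces between tension and compression.

Equilibrium prescribes only the difference of $\operatorname{div}\sigma^+$ and $\operatorname{div}\sigma^-$. Optimality controls each of them. The argument is in the spirit of regularity via duality [15].

PROPOSITION 2.4. *If $\sigma^\pm$ solve (1.3), then $\operatorname{div}\sigma^+$ and $\operatorname{div}\sigma^-$ are finite measures.*

*Proof.* For $t>0$ choose $u\in C_c^\infty$ with $\|e(u)\|_\infty\le1$ and $\langle f,u\rangle\ge V-t^2$. Let $G$ be the centered Gaussian density with covariance $t^2I$, and put $E=G*e(u)$. Lemma 2.3 gives $\langle f,G*u\rangle\ge V-Ct^2$. By (2.1) this means

$$\sum_\pm\int\theta\cdot(I\mp E)\theta\,d\mu^\pm\le Ct^2. \tag{2.2}$$

A matrix with $0\le P\le2I$ satisfies $|P\theta|^2\le2\theta\cdot P\theta$. This applies to $I\mp E$ and to $P^\pm=I\mp e(u)$. Moreover $(\partial_\theta E)\theta=\mp(\partial_\theta G)*(P^\pm\theta)$ and $\int(\partial_\theta G)^2/G=t^{-2}$. The Cauchy–Schwarz inequality therefore gives

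$$|(\partial_\theta E)\theta|^2\le t^{-2}\,G*|P^\pm\theta|^2\le2t^{-2}\,\theta\cdot(I\mp E)\theta.$$

Together with (2.2) we obtain

$$\int|(\partial_\theta E)\theta|^2d\mu^\pm\le C,\qquad\int|E\theta\mp\theta|^2d\mu^\pm\le Ct^2. \tag{2.3}$$

For a vector field $\psi\in C_c^\infty$, test the equilibrium equation with $E\psi$:

$$\langle f,E\psi\rangle=\sum_\pm\pm\int\big((\partial_\theta E)\theta\cdot\psi+E\theta\cdot\partial_\theta\psi\big)\,d\mu^\pm .$$

The left-hand side is at most $\|f\|_1\|\psi\|_\infty$ in absolute value. Using (2.3) and letting $t\to0$, we find $|\int e(\psi):d(\sigma^++\sigma^-)|\le C\|\psi\|_\infty$. Thus $\operatorname{div}(\sigma^++\sigma^-)$ is a finite measure, and so is $\operatorname{div}(\sigma^+-\sigma^-)=-f$. ∎

## 3. Sampling a monotone map on a grid.

In this section all constants depend only on $d$.

### 3.1. The kernels.

Fix a radial Schwartz probability density $\nu$ whose Fourier transform is supported in the unit ball. For instance, normalize the square of a real radial Schwartz function with spectrum in the ball of radius $1/2$. Let $\varphi$ be the multiple of $\nu*(1+|\cdot|)^{-d-4}$ with integral 1. Then $\varphi$ is even, has spectrum in the unit ball, and is comparable to $(1+|x|)^{-d-4}$. Each derivative of $\varphi$ is $O(\varphi)$, and

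$$\varphi(x+y)\le C(1+|y|)^{d+4}\varphi(x). \tag{3.1}$$

Put $\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$. We use Poisson's formula in the following form: if $g$ is continuous, $g=O((1+|x|)^{-d-1})$, and the spectrum of $g$ is compact and misses $\Lambda^*\setminus\{0\}$, then

$$h^d\sum_{y\in\Lambda}g(y)=\int g\,dy. \tag{3.2}$$

Let $w:\mathbb R^d\to\mathbb R^d$ be monotone and of at most quadratic growth. It is continuous almost everywhere [2], hence measurable. Define

$$W(x)=h^d\sum_{y\in\Lambda}\varphi_\varepsilon(x-y)w(y),\qquad D=W-\varphi_\varepsilon*w,\qquad M=e(\varphi_\varepsilon*w). \tag{3.3}$$

Convolution with a nonnegative kernel preserves monotonicity. Hence $M\ge0$, and a pointwise inequality between two kernels implies the same inequality between the strains of their convolutions with $w$. In particular, (3.1) gives

$$M(x')\le CM(x)\qquad\text{for }|x-x'|\le d\varepsilon. \tag{3.4}$$

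### 3.2. The sampling error.

The next lemma shows that $D$ is much smaller than $h$ if $M$ nearly vanishes in a direction $\tau$ that is not aligned with the grid.

LEMMA 3.1. *Let $0<b\le\ell\le\varepsilon$ and $|\tau|=1$. Suppose that*

$$\text{no }k\in\Lambda^*\setminus\{0\}\text{ satisfies both }|k\cdot\tau|\le2/\ell\text{ and }|k|\le2/b. \tag{3.5}$$

*Then for every vector $p$ with $|p|\le\varepsilon$ we have, at every point,*

$$|p\cdot D|+\varepsilon|\nabla(p\cdot D)|\le C\big(p\cdot Mp+\ell^2\,\tau\cdot M\tau+b^2\operatorname{tr}M\big). \tag{3.6}$$

*Proof.* Let $\psi$ be one of the kernels $\varphi_\varepsilon$ and $\varepsilon\partial_j\varphi_\varepsilon+C_0\varphi_\varepsilon$, with $C_0$ so large that $0\le\psi\le C\varphi_\varepsilon$. Let $D_\psi$ be defined like $D$, with $\psi$ in place of $\varphi_\varepsilon$. Since $p$ may be replaced by $-p$, it suffices to bound $p\cdot D_\psi$ from above.

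Put $L=\ell\tau\tau^T+b(I-\tau\tau^T)$. Let $Z$ be a random vector with density $\nu$, and let $n$ be the density of $Y=p+LZ$. Monotonicity gives $w(y)\cdot Y\le w(y+Y)\cdot Y$. Taking expectations,

$$w(y)\cdot p\le\int w(x')\cdot(x'-y)\,n(x'-y)\,dx'.$$

Multiply by $h^d\psi(x-y)$ and sum over $y\in\Lambda$. All sums and integrals converge absolutely. For fixed $x$ and $x'$, the function $y\mapsto\psi(x-y)(x'-y)n(x'-y)$ has spectrum in

$$\{|\xi|\le1/\varepsilon\}+\{|L\xi|\le1\}\subset\{|\xi\cdot\tau|\le2/\ell,\ |\xi|\le2/b\}.$$

By (3.5) and (3.2), the sum over $y$ on the right may be replaced by an integral. The right-hand side then equals $\mathbb E[(\psi*w)(x+Y)\cdot Y]$. Subtracting $(\psi*w)(x)\cdot p$ yields

$$p\cdot D_\psi(x)\le\mathbb E\int_0^1Y\cdot e(\psi*w)(x+tY)\,Y\,dt .$$

Since $|Y|\le\varepsilon(1+|Z|)$, (3.1) gives $\psi(\cdot+tY)\le C(2+|Z|)^{d+4}\varphi_\varepsilon$. Therefore $e(\psi*w)(x+tY)\le C(2+|Z|)^{d+4}M(x)$. As $\nu$ is radial and rapidly decreasing,

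$$p\cdot D_\psi(x)\le C\big(p\cdot M(x)p+\operatorname{tr}(L^2M(x))\big),$$

which implies (3.6). ∎

### 3.3. The work of a stress on the sampled map.

Let $\sigma$ be a finite positive semidefinite measure whose divergence is a finite measure. For $j\in\mathbb Z^d$ let $B_j$ be the ball with center $\varepsilon j$ and radius $d\varepsilon$. These balls have bounded overlap. Let $\tau_j$ be a unit eigenvector of the matrix $S_j=\sigma(B_j)$ for its largest eigenvalue. Note that $\tau_j$ does not depend on the grid. We measure the alignment of a direction with the grid by

$$\beta(\tau)=\max\{1/|k| : k\in\Lambda^*\setminus\{0\},\ |k\cdot\tau|\le2/\ell\}. \tag{3.7}$$

The set is nonempty by Minkowski's theorem, and $0<\beta\le h$.

PROPOSITION 3.2. *Let $\ell=\varepsilon/K\ge3h$, where $K$ is sufficiently large in terms of $d$. Suppose that $\operatorname{tr}M\le6d$ on all balls $B_j$ that meet $\operatorname{supp}\sigma$. Then*

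$$\int e(W):d\sigma\ge-C\sum_j\beta(\tau_j)\,|\operatorname{div}\sigma|(B_j).$$

*Proof.* Take a smooth partition of unity $\chi_j$ subordinate to the $B_j$, with $|\nabla\chi_j|\le C/\varepsilon$. Then

$$\int e(W):d\sigma=\int M:d\sigma+\sum_jJ_j,\qquad J_j=\int e(\chi_jD):d\sigma. \tag{3.8}$$

Fix a ball $B_j$ that meets $\operatorname{supp}\sigma$. Put $b=3\beta(\tau_j)\le\ell$ and $M_j=M(\varepsilon j)$. Condition (3.5) holds for $\tau_j$, and $M$ is comparable to $M_j$ on $B_j$ by (3.4). We distinguish two cases.

1. Let $\ell^2\tau_j\cdot M_j\tau_j\le b^2$. Then (3.6) with $|p|=b$ gives $|D|\le Cb$ on $B_j$. Integration by parts yields $|J_j|\le Cb\,|\operatorname{div}\sigma|(B_j)$.

2. Let $\ell^2\tau_j\cdot M_j\tau_j>b^2$. For a unit vector $\theta$, (3.6) with $p=\ell\theta$ gives
$$|\theta\cdot e(\chi_jD)\theta|\le|\theta\cdot\partial_\theta D|+\frac C\varepsilon|\theta\cdot D|\le\frac CK\big(\theta\cdot M_j\theta+\tau_j\cdot M_j\tau_j\big)$$
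on $B_j$. By the choice of $\tau_j$ we have $(\operatorname{tr}S_j)\tau_j\tau_j^T\le d\,S_j$. Integration with respect to $\mu$ therefore yields
$$|J_j|\le\frac CK\,M_j:S_j\le\frac CK\int_{B_j}M:d\sigma .$$

The constants do not depend on $K$. For large $K$, the terms of the second kind sum to at most $\int M:d\sigma$ in absolute value. They are absorbed by the first term in (3.8). ∎

## 4. Convergence analysis.

Assume (A) and (B), and fix a solution $\sigma^\pm$ of (1.3) as in (B). We need two classical extension results.

- The domain of a maximal monotone map contains the interior of its convex hull [14, 2]. Hence a monotone map on $\Lambda$ extends to a monotone map on $\mathbb R^d$.
- A monotone map with values in a compact convex set extends to a monotone map on $\mathbb R^d$ with values in the same set. This follows from [9] and Zorn's lemma.

Let $\tau_j^\pm$ be the directions that section 3.3 assigns to $\sigma^\pm$. For $\ell=\varepsilon/K$ put

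$$\Phi=\sum_\pm\sum_j\beta(\tau_j^\pm)\,|\operatorname{div}\sigma^\pm|(B_j).$$

By Proposition 2.4, the sum of the weights $|\operatorname{div}\sigma^\pm|(B_j)$ is bounded independently of $\varepsilon$. Also, $\Phi$ does not depend on the shift $z$.

LEMMA 4.1. *There are constants $K$ and $\varepsilon_0$ such that, whenever $3Kh\le\varepsilon\le\varepsilon_0$,*

$$V_h-V\le C(\varepsilon^2+\Phi). \tag{4.1}$$

*Proof.* Let $u$ be admissible on $X$. By (1.1), both maps $w^\pm(x)=x\mp u(x)$ are monotone on $X$. We extend them to $\mathbb R^d$ as follows.

If $\Omega$ is compact, we first subtract a rigid motion so that $|u|\le C$. This is possible by Lemma 2.1, with $R$ a multiple of $h$ comparable to the inradius of $\Omega$. We then take extensions with $|w^\pm|\le C$.

If $\Omega=\mathbb R^d$, we take any monotone extensions. By Lemma 2.1, $u$ grows at most quadratically. So do the extensions, since $w^\pm(x)\cdot(y-x)\le w^\pm(y)\cdot(y-x)$ for all nodes $y$ within distance $Ch$ of $x$, and the convex hull of these vectors $y-x$ contains the ball of radius $h$.

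Define $W^\pm,D^\pm,M^\pm$ by (3.3), and put

$$U=\tfrac12(W^--W^+),\qquad\Xi=\tfrac12(W^++W^-)-x,\qquad\text{so that}\quad W^\pm=x\mp U+\Xi .$$

By (3.2), $h^d\sum_y\varphi_\varepsilon(x-y)y=x$. Since $w^+(y)+w^-(y)=2y$ on $X$, only grid points outside $\Omega$ contribute to $\Xi$. Thus $\Xi=0$ if $\Omega=\mathbb R^d$. In the compact case, the decay of $\varphi$ gives $|\nabla\Xi|\le C\varepsilon^3$ in a fixed neighborhood $\mathcal N$ of the supports of $\sigma^\pm$. For $\Omega=\mathbb R^d$ put $\mathcal N=\mathbb R^d$.

Next we bound the traces. Condition (3.5) always holds when both of its parameters $\ell$ and $b$ are replaced by $3h$. With this choice and $|p|=h$, Lemma 3.1 gives

$$|\nabla D^\pm|\le C\frac h\varepsilon\operatorname{tr}M^\pm\le\frac CK\operatorname{tr}M^\pm .$$

We also have $\sum_\pm(M^\pm+e(D^\pm))=2I+2e(\Xi)$. For large $K$ and small $\varepsilon_0$ it follows that $\operatorname{tr}M^++\operatorname{tr}M^-\le6d$ on $\mathcal N$. In particular $e(U)$ is bounded there, so (2.1) applies to $U$. Proposition 3.2 now gives

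$$V-\langle f,U\rangle=\sum_\pm\int\big(e(W^\pm)-e(\Xi)\big):d\sigma^\pm\ge-C(\Phi+\varepsilon^3). \tag{4.2}$$

It remains to compare $\langle f,U\rangle$ with $\langle f_h,u\rangle$. Let $v$ be the multilinear interpolant of $\frac12(w^--w^+)$ on $\Lambda$, so that $\langle f_h,u\rangle=\langle f,v\rangle$. Let $T_h$ be the multilinear hat function centered at the origin, normalized to have integral 1. Then $\varphi_\varepsilon*v=T_h*U$.

Translating the grid, $\Omega$, and $u$ by a vector of length at most $\sqrt d\,h$ does not change $\Phi$ or the constants above. Hence (4.2) holds for all such translates of $U$. Averaging with weight $T_h$ gives

$$\langle f,\varphi_\varepsilon*v\rangle\le V+C(\Phi+\varepsilon^3).$$

On a cell with vertices in $X$, Lemma 2.1 with $R=h$ shows that the nodal values of $u$ differ from a rigid motion by $O(h)$. Interpolation reproduces rigid motions, so $|e(v)|\le C$ on the cell. Lemma 2.3 then gives $|\langle f,v-\varphi_\varepsilon*v\rangle|\le C\varepsilon^2$. In the compact case we use here that $v$ is bounded, so the second-difference estimate of that lemma also holds for $|y|\ge\delta$. Taking the maximum over $u$ proves (4.1). ∎

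THEOREM 4.2. *Under (A) and (B) the following statements hold for all sufficiently small $h$ and $H$, uniformly in the shift $z$.*

(i) *For every orientation, $-Ch^2\le V_h-V\le Ch$.*

(ii) *There is a measurable function $\mathrm{Err}_H$ on $SO(d)$ such that $|V_h-V|\le\mathrm{Err}_H(Q)$ for all $h\le H$ and, for the Haar probability measure,*

$$\int\mathrm{Err}_H(Q)\,dQ\le\begin{cases}CH^{4/3}\log^{2/3}(1/H),&d=2,\\ CH^{\gamma},&d\ge3.\end{cases}$$

(iii) *For almost every $Q$, $|V_h-V|=O(h^\gamma\log^2(1/h))$ as $h\to0$.*

*Proof.* Since $\beta\le h$, we have $\Phi\le Ch$. The upper bound in (i) is (4.1) with $\varepsilon=3Kh$.

For the lower bound let $u\in C_c^\infty$ with $\|e(u)\|_\infty\le1$. The field $u_1=\varphi_{3h}*u$ is admissible, and $v=I_hu_1$ has strain at most $C$, as in the preceding proof. The function $y\mapsto\varphi_{3h}(x-y)u_1(y)$ has spectrum in the ball of radius $2/(3h)$. So (3.2) gives

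$$\varphi_{3h}*v=T_h*\varphi_{3h}*\varphi_{3h}*u .$$

Applying Lemma 2.3 to $v$ and to $u$, we obtain $V_h\ge\langle f,v\rangle\ge\langle f,u\rangle-Ch^2$. Lemma 2.2 completes the proof of (i).

For (ii), write (3.7) as

$$\beta(\tau)=\max\{h/|n| : n\in\mathbb Z^d\setminus\{0\},\ |Qn\cdot\tau|\le2h/\ell\}.$$

For fixed $\varepsilon$ and $Q$ this is nondecreasing in $h$. We may therefore take $\mathrm{Err}_H=C(\varepsilon^2+\Phi)$, with $\Phi$ evaluated at $h=H$ and with $\varepsilon$ depending only on $H$.

The vector $Qn/|n|$ is uniformly distributed on the sphere. Hence, for fixed $\tau$ and $0<s\le H$,

$$\operatorname{Prob}\{\beta(\tau)>s\}\le\sum_{0<|n|<H/s}\frac{CH}{\varepsilon|n|}\le\frac{CH^d}{\varepsilon s^{d-1}} .$$

Integrate the minimum of this bound and 1 over $0<s\le H$. Since the directions and weights in $\Phi$ do not depend on $Q$,

$$\int\Phi\,dQ\le\begin{cases}C(H^2/\varepsilon)\log(1/H),&d=2,\\ C(H^d/\varepsilon)^{1/(d-1)},&d\ge3.\end{cases}$$

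Choose $\varepsilon=H^{2/3}\log^{1/3}(1/H)$ for $d=2$ and $\varepsilon=H^{\gamma/2}$ for $d\ge3$. This proves (ii).

Finally, let $H=2^{-i}$. By (ii) and Markov's inequality, the probability that $\mathrm{Err}_H>i^2H^\gamma$ is $O(i^{-4/3})$. The Borel–Cantelli lemma gives (iii). ∎

*Remark.* Theorem 5.1 below shows that (ii) is optimal up to a constant for $d\ge3$, and that the exponent in (ii) and (iii) is optimal for every $d$. We do not know whether the logarithms are needed, or whether exceptional orientations in (iii) actually occur. General point loads and design domains that constrain the optimum are not covered by Theorem 4.2. One problem with point loads on the boundary is treated directly in section 5.2.

## 5. Two examples.

### 5.1. A smooth load that is hard for every grid.

The structure in the first example consists of cables along the meridians of concentric spheres. On a grid, most of these cables can be overstretched without violating (1.1) for any bar.

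THEOREM 5.1. *For every $d\ge2$ there is a balanced load $f\in C_c^\infty$, with a compactly supported solution of (1.3), such that*

$$V_h-V\ge ch^\gamma$$

*for every $\Omega$ as in (B), all sufficiently small $h$, and all $Q$ and $z$.*

*Proof.* Write $x=r(\omega\sin\vartheta,\cos\vartheta)$ with $\omega\in S^{d-2}$, and put $\tau(x)=(\omega\cos\vartheta,-\sin\vartheta)$. Let $B$ be a ball about a point with $r=1$ and $\vartheta=\pi/4$. Take it so small that $\pi/6<\vartheta<\pi/3$ on the concentric ball $3B$. Fix a smooth probability density $a$ supported in $B$, and define

$$\sigma^+=a\,\tau\tau^Tdx,\qquad\sigma^-=0,\qquad f=-\operatorname{div}\sigma^+ .$$

This stress has volume $1=\langle f,x\rangle$. By (2.1) it is optimal, and $V=1$.

We first construct an optimal displacement that is tight in tension only along $\tau$. The strain of $w_0=x-r\vartheta\tau$ has eigenvalue 0 in direction $\tau$ and eigenvalue 1 in the radial direction. On the orthogonal complement of these two directions its eigenvalue is $1-\vartheta\cot\vartheta>0$.

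Let $\chi\in C_c^\infty(3B)$ equal 1 on $2B$. Let $\Psi$ be a smooth convex function, radial about the center of $B$, that vanishes on $B$, has bounded Hessian, and is uniformly convex outside $2B$. For $C_1$ large and then $c_1$ small, $w=c_1(\chi w_0+C_1\nabla\Psi)$ satisfies $0\le e(w)\le I$ and

$$e(w)\tau=0\ \text{ on }B,\qquad e(w)\ge c(I-\tau\tau^T)\ \text{ on }2B,\qquad e(w)\ge cI\ \text{ outside }2B. \tag{5.1}$$

We now perturb the optimal displacement $x-w$. Put $\rho=\delta h^{\gamma/2}$, and let $\Theta=-\Theta$ be the set of directions of the nonzero vectors in $hQ\mathbb Z^d$ of length at most $\rho$. Choose a smooth function $\zeta:S^{d-1}\to[0,1]$ that equals 1 within distance $\rho$ of $\Theta$, vanishes beyond distance $3\rho$, and has $k$th derivatives $O(\rho^{-k})$ for $k\le2$. Its support has measure at most

$$C(\rho/h)^d\rho^{d-1}=C\delta^{2d-1}.$$

For $\pi/6\le\vartheta\le\pi/3$, the map $(\vartheta,\omega)\mapsto\tau$ is a diffeomorphism onto its image in $S^{d-1}$. We can therefore fix $\delta$, independently of the grid, so that

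$$\int a\,\zeta(\tau)\,dx\le\tfrac14. \tag{5.2}$$

With a small constant $c_2$, define

$$\psi=\chi\,r\,\tau\int_{\pi/4}^{\vartheta}\zeta(\tau(\vartheta',\omega))\,d\vartheta',\qquad u=x-w+\lambda(x-2\psi),\qquad\lambda=c_2\rho^2 .$$

Then $|\nabla\psi|\le C/\rho$ and $|\nabla^2\psi|\le C/\rho^2$. On $2B$ we have $\tau\cdot e(\psi)\tau=\zeta(\tau)$.

We claim that $u$ is admissible on $\Lambda$. For small $h$ we have $e(u)\ge-I$, which gives one half of (1.1). For the other half, consider a bar with unit direction $\theta$. We must show that the slack $s=1-\theta\cdot e(u)\theta$ has nonnegative integral along the bar.

Outside $2B$, (5.1) gives $s\ge c$. On $2B$ put $\alpha=\min_\pm|\theta\mp\tau(x)|$. If $c_2$ is small, then by Young's inequality

$$s\ge c\alpha^2-\lambda+2\lambda\zeta(\tau)-C\lambda\alpha/\rho\ge\tfrac c2\alpha^2-2\lambda(1-\zeta(\tau)). \tag{5.3}$$

1. Suppose the bar has length at most $\rho$, so that $\theta\in\Theta$. At each of its points in $2B$, either $\alpha\le\rho$ and $\zeta(\tau)=1$, or $\alpha>\rho$. In both cases (5.3) gives $s\ge0$ for small $c_2$.

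2. Suppose the bar is longer than $\rho$. Since $x\cdot\tau(x)=0$, we have $|\theta\cdot x|\le C\alpha$ on $2B$. Thus $s\ge c\min\{1,(\theta\cdot x)^2\}-2\lambda$ everywhere. Now $\theta\cdot x$ is an arc length parameter on the bar, so $|\theta\cdot x|\ge\rho/4$ on at least half of it. The mean of $s$ is at least $c\rho^2/32-2\lambda$, which is nonnegative for small $c_2$.

This proves the claim. By (5.1) and (5.2),

$$\langle f,u\rangle=\int a\,\tau\cdot e(u)\tau\,dx\ge1+\lambda/2 .$$

The second derivatives of $u$ near $B$ are bounded independently of the grid. Hence $V_h\ge\langle f,I_hu\rangle\ge1+\lambda/2-Ch^2$. Since $\lambda=c_2\delta^2h^\gamma$ and $\gamma<2$, the theorem follows. ∎

### 5.2. A bridge with a load at midspan.

Let $\Omega=[-1,1]\times[0,1]$ and $\Lambda=h\mathbb Z^2$, where $h=1/k$ and $k$ is an integer. The nodal load consists of the force $(0,-2)$ at the origin and the reactions $(0,1)$ at $(\pm1,0)$. Michell's solution [13] is a semicircular arch with radial hangers, and its volume is $2\pi$. Here we can determine the order of the error without averaging and without logarithms.

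THEOREM 5.2. *For this problem and all large $k$,*

$$ch^{4/3}\le V_h-2\pi\le Ch^{4/3}.$$

*Proof.* For the upper bound, let $P$ be the convex hull of the grid points in the closed unit disc. Bárány and Larman [3] proved that the convex hull of the integer points in the disc of radius $k$ about the origin misses an area $O(k^{2/3})$ of that disc. Thus

$$\pi-\operatorname{area}P\le Ch^{4/3}. \tag{5.4}$$

Let the edges of the upper boundary of $P$ have lengths $l_i$, and let their lines have distances $d_i\in[\frac12,1]$ from the origin. Give edge $i$ the compressive force $1/d_i$.

At a vertex between two of these edges, the moments of the two forces about the origin cancel. Their resultant is therefore radial, and it points outward by convexity. The same holds at $(\pm1,0)$ for the resultant of the edge force and the reaction. We balance each resultant by a bar in tension to the origin. The origin is then in equilibrium because the load is balanced.

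The load does no work on the displacement $x$, so the tension volume equals the compression volume. We have $\sum l_i\le\pi$ and $\sum l_id_i=\operatorname{area}P$. Hence

$$V_h\le2\sum\frac{l_i}{d_i}\le2\sum l_i+4\sum l_i(1-d_i)\le2\pi+4(\pi-\operatorname{area}P),$$

and (5.4) gives the upper bound.

For the lower bound, write $x=r(\cos\vartheta,\sin\vartheta)$ and $x^\perp=r(-\sin\vartheta,\cos\vartheta)$ with $0\le\vartheta\le\pi$. Put $\rho=\delta h^{2/3}$. Let $G$ be the set of $\vartheta\in[0,\pi]$ for which no nonzero grid vector of length at most $3\rho$ has polar angle within $3\rho$ of $\vartheta+\pi/2$. Its complement has measure at most $C(\rho/h)^2\rho=C\delta^3$. Fix $\delta$ so that $|G|\ge\pi/2$. With a small constant $c_3$, define $u(0)=0$ and

$$u(x)=x-g(\vartheta)x^\perp,\qquad g(\vartheta)=2\vartheta+\lambda|G\cap[0,\vartheta]|,\qquad\lambda=c_3\rho^2 .$$

The work of the load on $u$ is $g(\pi)-g(0)\ge2\pi+\lambda\pi/2$. It remains to verify (1.1).

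For bars that end at the origin this is clear. For nodes $x,x'$ with polar coordinates $(r,\vartheta)$ and $(r',\vartheta+\Delta)$, where $0\le\Delta\le\pi$, we compute

$$(u(x)-u(x'))\cdot(x-x')=|x-x'|^2-\big(g(\vartheta+\Delta)-g(\vartheta)\big)rr'\sin\Delta .$$

Since $g$ is increasing, (1.1) is equivalent to

$$\lambda\,|G\cap[\vartheta,\vartheta+\Delta]|\sin\Delta\le\frac{2(r-r')^2}{rr'}+2(2-2\cos\Delta-\Delta\sin\Delta). \tag{5.5}$$

The left-hand side is at most $\lambda\Delta^2$. The last bracket equals $4\sin\frac\Delta2\,(\sin\frac\Delta2-\frac\Delta2\cos\frac\Delta2)$, which is at least $c\Delta^4$ on $[0,\pi]$. If $c_3$ is small, a violation of (5.5) therefore forces

$$0<\Delta<\rho,\qquad|r-r'|<\rho\Delta\sqrt{rr'} .$$

Since $r,r'\le\sqrt2$, this gives $|x'-x|\le3\rho$. The angle between $x'-x$ and the direction $\vartheta+\Delta/2+\pi/2$ has tangent

$$\frac{|r-r'|\cos(\Delta/2)}{(r+r')\sin(\Delta/2)}\le2\rho .$$

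Thus the grid vector $x'-x$ excludes all of $[\vartheta,\vartheta+\Delta]$ from $G$. The left-hand side of (5.5) is then zero, a contradiction. So $u$ is admissible, and $V_h\ge2\pi+ch^{4/3}$. ∎

*Remark.* If the nodes may move, the construction in the first half of the proof can be applied to a regular polygon with $n$ edges in the upper half plane. Its volume is $4n\tan(\pi/2n)=2\pi+O(n^{-2})$. For this bridge, the optimal truss on a fully connected grid with $N$ nodes is therefore heavier than a truss with only $O(N^{1/3})$ freely placed nodes.
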